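# A Direct Proof That Shortest Paths Give Optimal Univariate Microaggregation

Claude

*Autonomous unpublished manuscript*

**Abstract** - Hansen and Mukherjee showed that univariate microaggregation with minimum sum of squared errors can be solved as a shortest-path problem. Their proof, like later treatments, rests on two preliminary results about the shape of an optimal partition. We give a self-contained proof that needs neither. Every feasible partition, optimal or not, determines a path, and a chain of two inequalities shows that the length of this path is at most the error of the partition. The case of equality describes all optimal partitions, including those of data with repeated values.

**Index Terms** - Microaggregation, disclosure limitation, size-constrained clustering, shortest paths, rearrangement inequality.

## 1. INTRODUCTION

Microaggregation protects a numerical attribute by dividing the n records into groups of at least k and publishing only the group means. The usual measure of the information lost is the sum of squared errors (SSE). Hansen and Mukherjee [6] proved that a partition of minimum SSE can be read off from a shortest path in a graph with n + 1 nodes, and so can be found in O(max(n log n, k²n)) operations.

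It is easy to see that each path gives a partition. The substance of the theorem is that no other partition does better. For this, [6] relies on two results of Domingo-Ferrer and Mateo-Sanz [3], one on the contiguity of optimal groups and one on their size.

We prove the theorem without first studying optimal partitions. Given any feasible partition, we keep the n numbers that it would publish and reassign them by rank, the smallest number to the smallest observation and so on. This does not increase the error, and the reassigned numbers are constant on each arc of a path. The two structural results then follow as consequences.

Section 2 states the problem and reviews earlier work. Section 3 contains the whole proof. Section 4 gives an example and a comparison with earlier proofs, and Section 5 concludes.

## 2. THE PROBLEM AND PRIOR RESULTS

Let $V_1\le\dots\le V_n$ be real observations, and let $k$ be an integer with $1\le k\le n$. A partition $P$ of the observations is *feasible* if each of its groups has at least $k$ members. Its error $\mathrm{SSE}(P)$ is the sum of the squared distances from the observations to their group means. A feasible partition of least error is *optimal*. Groups are multisets of values, so exchanging two equal observations does not change a partition.

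The argument in [6] starts from the following statements, taken from [3]. We do not use them.

**Result 1.** The groups of an optimal partition are runs of consecutive entries of $V$.

**Result 2.** No group of an optimal partition has more than $2k-1$ members.

Result 2 needs an exception for repeated values, as does the statement in [6] that every optimal partition corresponds to a path. If the data consist of $2k$ equal values, then a single group of size $2k$ is optimal. Theorem 2 below shows that constant groups are the only exception. The correctness of the algorithm is unaffected.

Later treatments by Stamm and Schaub [10] and by Javanmard, Fahrbach and Mirrokni [8] also establish contiguity and the size bound separately. Without a size constraint, contiguity goes back to Fisher [5]. With prescribed sizes, it also follows from the theory of power diagrams; see [4, Section 4].

The tools we use are classical. Holding the centers fixed, reassigning the observations and then recomputing the means is Lloyd's step [9], which was adapted to minimum group sizes in [1]. It gives a standard proof of contiguity in the unconstrained problem; see, for example, [2, Section 6]. That proof is the closest to ours in form. It sends each observation to its nearest center, which may leave a group too small, whereas assignment by rank preserves the sizes. The fact that assignment by rank does not increase the error is the rearrangement inequality [7, Chapter X]. We include its usual proof by summation by parts.

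## 3. A DIRECT PROOF

### 3.1 Graph Construction

The graph $G$ is that of [6]. Its nodes are $0,1,\dots,n$, and $(i,j)$ is an arc whenever $k\le j-i\le 2k-1$. This arc represents the *block* of positions $i+1,\dots,j$. With $M_{ij}$ denoting the mean of $V$ on the block, the length of the arc is

$$L_{ij}=\sum_{h=i+1}^{j}(V_h-M_{ij})^2 .$$

Deviations from a mean sum to zero, so for every real $c$,

$$\sum_{h=i+1}^{j}(V_h-c)^2=L_{ij}+(j-i)(M_{ij}-c)^2 . \tag{1}$$

A *path* will always mean a path from $0$ to $n$. The blocks of a path divide $V$ into a feasible partition, whose SSE is by definition the length of the path.

### 3.2 The Optimal Partition

**Theorem 1.**
For every feasible partition $P$ there is a path of length at most $\mathrm{SSE}(P)$. Hence the minimum SSE equals the length of a shortest path, and every shortest path gives an optimal partition.

**Proof:**
Write the groups of $P$ one after another, in nondecreasing order of their means. Let $W_h$ be the observation in position $h$ of this list, and let $y_h$ be the mean of its group. Thus $W$ is a permutation of $V$, and $y_1\le\dots\le y_n$.

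Cut the positions of each group into blocks of size $k$, adding any remainder to that group's last block. Each block has between $k$ and $2k-1$ positions, so the blocks form a path. We claim that its length $L$ satisfies

$$L\;\le\;\sum_{h=1}^n (V_h-y_h)^2\;\le\;\sum_{h=1}^n (W_h-y_h)^2\;=\;\mathrm{SSE}(P). \tag{2}$$

The first inequality follows from (1), because $y$ is constant on each block. For the second, $V$ and $W$ have the same sum and the same sum of squares, so its right side minus its left side is

$$2\sum_{h=1}^n y_h(V_h-W_h)\;=\;2\sum_{j=1}^{n-1}(y_{j+1}-y_j)\sum_{h>j}(V_h-W_h).$$

This is nonnegative, since $y$ is nondecreasing and $V_{j+1},\dots,V_n$ are the $n-j$ largest observations. This proves (2). The second sentence of the theorem follows because every path is itself a feasible partition. ∎

Theorem 1 is all that the algorithm requires. The converse correspondence, from optimal partitions to shortest paths, is the case of equality in (2).

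**Theorem 2.**
A feasible partition is optimal if and only if it is the partition of a shortest path, or is obtained from one by merging groups so that each merged group consists of copies of a single value. In particular, if no value occurs $2k$ or more times, the optimal partitions are exactly those of the shortest paths.

**Proof:**
Such merging leaves the SSE unchanged, so these partitions are optimal by Theorem 1.

Conversely, let $P$ be optimal. Then equality holds throughout (2), and the path constructed there is a shortest path. By (1), the mean of $V$ on each block equals the value of $y$ on that block. Hence $V$ and $W$ have the same sum over the positions of each group of $P$.

The first group, of size $m$ say, therefore has the same sum as the $m$ smallest observations, and so consists of those values. Removing it and repeating the argument shows that each group consists of the entries of $V$ in its positions.

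If a group was not cut, it is thus a group of the path. If it was cut, then $V$ has the same mean on its first and last blocks. Since $V$ is sorted, all the values in that group are equal. Finally, a merged group has at least $2k$ members, which gives the last assertion. ∎

Theorem 2 contains Result 1, and Result 2 with its necessary exception. Theorem 1 proves the correctness of the algorithm of [6], which we state with the shortest-path computation written out.

**Algorithm:** MA

**Input:** Real observations $V_1,\dots,V_n$ in any order, and an integer $k$ with $1\le k\le n$.

**Output:** A feasible partition of minimum SSE.

**Complexity:** $O(n\log n+kn)$ arithmetic operations and comparisons.

**Procedure:**

1. Sort the observations. Compute $S_j=\sum_{h\le j}V_h$ and $Q_j=\sum_{h\le j}V_h^2$ for $0\le j\le n$.
2. Set $D_0=0$. For $j=1,\dots,n$, let $D_j$ be the minimum of $D_i+L_{ij}$ over the arcs $(i,j)$, and record a minimizing $i$. If no arc enters $j$, set $D_j=\infty$.
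3. Follow the recorded arcs back from $n$ to $0$, and output the values in each block as a group.

### 3.3 Complexity

By induction on $j$, the value $D_j$ is the distance from node $0$ to node $j$. The distance $D_n$ is finite, by Theorem 1 applied to the partition with one group. At most $k$ arcs enter each node, and each length is obtained in a constant number of operations from

$$L_{ij}=Q_j-Q_i-\frac{(S_j-S_i)^2}{j-i}.$$

The three steps therefore take $O(n\log n)$, $O(kn)$ and $O(n)$ operations. This proves the bound $O(\max(n\log n,k^2n))$ of [6]. The saving of a factor $k$ is already known [8], [10], and a more elaborate algorithm needs only $O(n)$ operations after sorting [10].

## 4. AN EXAMPLE AND A COMPARISON

Let $k=2$, and let $P$ consist of the groups $\{1,2,5,8\}$ and $\{4,10\}$, with means 4 and 7. The groups overlap in range, and the first is too large to be an arc. The construction removes both defects at once and gives the path $0\to2\to4\to6$. Table 1 shows the vectors involved. The chain (2) reads $3\le24\le48$.

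**Table 1.** The construction of Theorem 1. (k = 2, n = 6)

| Position $h$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $W_h$ | 1 | 2 | 5 | 8 | 4 | 10 |
| $y_h$ | 4 | 4 | 4 | 4 | 7 | 7 |
| $V_h$ | 1 | 2 | 4 | 5 | 8 | 10 |
| Mean of $V$ on the block | 1.5 | 1.5 | 4.5 | 4.5 | 9 | 9 |

A complete proof along the lines of [6] consists of a proof of Result 1, a proof of Result 2, and their translation into paths. Theorem 1 replaces all three.

The proof in [10] shows that two groups can be put in order (Corollary 3.5), reduces any number of groups to two (Theorem 3.4), and obtains the size bound from a quadrangle inequality (Corollary 3.7 and Lemma 3.8). That framework also serves other cost functions and the linear-time algorithm. None of it is needed for the theorem of [6].

The shortest other route known to us is the folklore exchange argument. One chooses an optimal partition with as many groups as possible and uses a splitting inequality to exclude large groups. One then shows that exchanging two out-of-order observations strictly lowers the SSE. When the two group means coincide, the strict decrease comes only from recomputing the means.

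That argument is also short, and our gain over it is mainly in logical structure. The proof of Theorem 1 has no extremal choice, no separate splitting inequality and no argument by contradiction. It never computes how a mean changes, and it applies (1) at only one step. Since it needs no strict inequality, equal observations and equal means require no attention.

## 5. CONCLUSIONS

The reduction of minimum-SSE univariate microaggregation to a shortest-path problem follows from one construction and the two inequalities in (2). The proof covers all real data and all $1\le k\le n$. Contiguity and the bound on group sizes, which earlier proofs establish beforehand, come out of the case of equality, with constant groups as the only exception to the size bound.
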